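\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\x}{\mathsf x}
\newcommand{\y}{\mathsf y}
\newcommand{\step}[1]{\smallskip\noindent{\bf Step~#1.}}

\title[Tridiagonal characteristic functions of reduced paths]{The Tridiagonal Path Characteristic Function Determines Every Law on the Reduced Path Group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The restricted path characteristic function of Li, Lyu, Ni and Tao is the expected development of a random path into real tridiagonal skew-symmetric matrices. They showed that it distinguishes laws of time-augmented paths whose expected signatures have infinite radius of convergence. We prove that it determines the law of the signature of \emph{every} random path of bounded variation. No moment is assumed to exist, and the path is not augmented by time. The proof shows that blocks of large tridiagonal developments converge to evolutions that are damped along the reduced path. This damping takes the place of a moment assumption.

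As applications, the restricted path characteristic function distance separates all laws on the reduced path group, and we characterise the sparsity patterns of bounded degree that do so.
\end{abstract}
\maketitle

\section{Introduction}

The characteristic function of a random vector determines its law whether or not moments exist. Chevyrev--Lyons \cite{cl} proved the analogue for random signatures, with unitary developments in place of exponentials. The resulting \emph{path characteristic function} (PCF) is used to compare and to generate time series \cite{pcf}, so it matters how few matrices are needed.

Li--Lyu--Ni--Tao \cite{llnt} proposed to keep only the sparsest connected ones:
\[
\mathfrak t(k,\R):=\big\{M\in\R^{k\times k}:\ M+M^\top=0,\ M_{ij}=0\text{ unless }|i-j|=1\big\}.
\]
They showed that the Taylor coefficients of this \emph{restricted PCF} recover the expected signature. In this paper we show that the restricted PCF determines the law even when it has no Taylor expansion.

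\subsection{Signature and reduced paths}
Let $\mathcal V_1(\R^d)$ be the set of continuous paths $[0,1]\to\R^d$ of bounded variation starting at $0$, with the Borel $\sigma$-algebra of the uniform norm. The \emph{signature} of $\gamma$ is the sequence
\[
S(\gamma):=\Big(\int_{t_1<\dots<t_n}\dd\gamma_{t_1}\otimes\dots\otimes\dd\gamma_{t_n}\Big)_{n\ge0}.
\]
A path is \emph{reduced} if none of its non-constant subpaths has trivial signature. By Hambly--Lyons \cite{hl}, each signature belongs to exactly one reduced path, up to parametrisation. The law of $S(\gamma)$ is therefore a law on their \emph{reduced path group}.

\subsection{Development and the restricted PCF}
For a linear map $M$ from $\R^d$ to square matrices, the \emph{development} $\mathscr D_\gamma(M)$ is the terminal value of $\dd Z=Z\,M(\dd\gamma)$, $Z_0=I$. It depends only on $S(\gamma)$. The PCF of a law $\mathbb P$ is $\Phi_{\mathbb P}(M):=\mathbb E_{\gamma\sim\mathbb P}[\mathscr D_\gamma(M)]$.

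\begin{question}\label{q}
Do the values $\Phi_{\mathbb P}(M)$, for $M\in\mathcal L(\R^d;\mathfrak t(k,\R))$ and $k\ge1$, determine the law of $S(\gamma)$?
\end{question}

For all skew-Hermitian matrices \cite{cl}, or all real skew-symmetric ones \cite{llnt}, the corresponding statement follows from the Stone--Weierstrass theorem, because these classes of developments are closed under tensor products. As noted in \cite[\S5.2]{llnt}, the argument does not apply to $\mathfrak t(k,\R)$. That case is treated there for time-augmented paths of finite $p$-variation, $p<2$, whose expected signatures have infinite radius of convergence. Determination of the law from an expected signature with positive radius has since been studied by Liu--Lyu--Ni \cite{lln} and, using tridiagonal developments, by Zhao \cite[\S19]{zhao}. These approaches pass through the expected signature, which need not exist, and which need not determine the law when it does.

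\subsection{Main Theorem}

\begin{theorem}\label{main}
Let $\mathbb P$ and $\mathbb Q$ be arbitrary Borel probability measures on $\mathcal V_1(\R^d)$. Suppose that
\[
\Phi_{\mathbb P}(M)=\Phi_{\mathbb Q}(M)\qquad\text{for all }k\ge1\text{ and }M\in\mathcal L\big(\R^d;\mathfrak t(k,\R)\big).
\]
Then the signature, or equivalently the reduced path, has the same law under $\mathbb P$ and $\mathbb Q$.
\end{theorem}

Thus, for paths of bounded variation, the restricted PCF carries exactly the same information as the full one. The theorem covers interpolated time series with a random number of points and arbitrarily heavy tails. It also covers paths whose direction is discontinuous everywhere. Bounded variation is used in an essential way, and we do not answer Question~\ref{q} for rougher paths.

The difficulty is that long paths have to be suppressed, while developments are orthogonal matrices and do not decay. We show that suitable blocks of them do decay in a limit, exponentially in the time that the reduced path spends in prescribed directions. The staircase argument of \cite{llnt} can then be run with damping, and it produces bounded functions instead of moments.

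Several tools come from elsewhere. In \S\ref{s:nonlinear} we use a scattering model of Lax--Phillips type \cite{lp} and a covering theorem of Cs\"ornyei \cite{cs}. Reading length from a hyperbolic development, as in \S\ref{s:asym}, is an idea of Hambly--Lyons \cite{hl}; see also \cite{bg}. Length formulae for all reduced paths were recently obtained by Medwed \cite{medwed} and Schell \cite[Theorem~3.20]{schell}. Step~2 of Proposition~\ref{p:asym} is a version of these, proved in the form we need. The matrix $H$ in \S\ref{s:damp} is the spin chain studied by Stoilova--Van der Jeugt \cite{sv}. That section also uses $SU(1,1)$ coherent states \cite{per} and Zeno averaging \cite{fp}.

\subsection{Applications}
The distance RPCFD of \cite[\S6]{llnt} is built from the mean squares of $\Phi_{\mathbb P}(M)-\Phi_{\mathbb Q}(M)$, where $M$ is sampled from a measure on each $\mathcal L(\R^d;\mathfrak t(k,\R))$.

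\begin{corollary}\label{c:metric}
If the sampling measures have full support, then ${\rm RPCFD}(\mathbb P,\mathbb Q)=0$ exactly when the signature laws agree. Moreover, entries of tridiagonal developments span a dense subspace of $L^q$, $1\le q<\infty$, for every law on the reduced path group.
\end{corollary}

A finite graph prescribes a sparsity pattern: its matrices are the real skew-symmetric ones supported on its edges.

\begin{corollary}\label{c:graph}
Let $d\ge2$, and consider a family of finite graphs of uniformly bounded degree. The PCF restricted to their matrices determines all laws on the reduced path group if and only if the connected components of the graphs have unbounded size.
\end{corollary}

\subsection{Organisation}
Notation and quoted results are collected in \S\ref{s:not}. In \S\ref{s:nonlinear} we allow the entries of $M$ to depend nonlinearly on the direction of the path. In \S\ref{s:asym} we compute the large-scale limit of a $2\times2$ development, and in \S\ref{s:damp} we turn it into damping. Theorem~\ref{main} and its corollaries are proved in \S\ref{s:det}.

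\section{Notations and Nomenclature}\label{s:not}

\subsection{Paths and null functions}
Paths are parametrised by arc length on $[0,T]$, with $T=T(\gamma)$, and $\gamma'(t)$ is a jointly Borel version of the derivative.

The reduction of $\gamma$ is $\int\one_C\,\dd\gamma$, where $C\ni0,T$ is a minimal closed set such that $\gamma$ has trivial signature on each complementary interval. Such a set exists by Zorn's lemma. In particular, reduction creates no new velocities. The reduced path is a Borel function of the signature, by the Lusin--Souslin theorem.

Given a finite signed measure $\mu$ on paths, a bounded scalar or matrix function $F$ is \emph{null} if $\int F\,\dd\mu=0$. Linear combinations and bounded $|\mu|$-a.e.\ limits of null functions are null. \emph{Throughout, we assume that all tridiagonal developments are null.}

\subsection{Matrices}
The \emph{propagator} of $A(t)$ is the solution of $\partial_tY(t,s)=A(t)Y(t,s)$, $Y(s,s)=I$. After transposition, our assumption says that $Y(T,0)$ is null whenever $A=M(\gamma')$ with $M$ tridiagonal. A \emph{Jacobi matrix} means a real symmetric tridiagonal matrix with zero diagonal. Conjugation by ${\rm diag}(\ii^j)$ identifies $\mathfrak t(k,\R)$ with $\ii$ times the Jacobi matrices. We call indices \emph{sites}, and pairs of adjacent indices \emph{bonds}.

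\subsection{Lattice paths}
A \emph{lattice path} in $\R^m$, $m\ge2$, is one with $\gamma'\in\{\pm e_1,\dots,\pm e_m\}$ almost everywhere. It may change direction on a dense set. When $\gamma'(t)=\pm e_k$, we say that $t$ has \emph{letter} $k$. Put
\[
\sigma^k(s,t):=\int_s^t|\dd\gamma^k|,\qquad\sigma:=(\sigma^1,\dots,\sigma^m).
\]

\subsection{Quoted results}
\begin{itemize}
\item[(A)] \cite{hl,bgly} A path of bounded variation has trivial signature if and only if it factors, by continuous maps, through a loop in an $\R$-tree.
\item[(B)] \cite{ah} Let $u\ge0$ be continuous and subharmonic on $\mathbb C$ and zero on $\ii\R$. Suppose $\tau:=\sup_{{\rm Re}\,\lambda>0}u(\lambda)/{\rm Re}\,\lambda$ is finite. Then $u(\lambda)/\lambda\to\tau$ as $\lambda\to+\infty$ outside a set of finite logarithmic measure.
\item[(C)] \cite{cs} For any finite Borel measure on $\R^2$, every compact set can be covered by a family of lines whose union has the same measure as the set.
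\end{itemize}

\section{Developments with nonlinear coefficients}\label{s:nonlinear}

Almost every hyperplane is negligible for a given finite measure on the sphere. Hence we can fix a linear form $\xi$ with $\xi(\gamma'(t))\ne0$ for $\dd t\,|\mu|(\dd\gamma)$-a.e.\ $(t,\gamma)$. Set
\[
x:=\xi\circ\gamma,\qquad v(t):=\gamma'(t)/x'(t)\in\Pi:=\{\xi=1\}.
\]
Let $\vartheta$ be the image of the finite measure $(1+T)^{-1}\dd t\,|\mu|(\dd\gamma)$ under $v$. Write $\mathsf R=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, and let $\mathsf R_j$ act as $\mathsf R$ on the coordinates $j,j+1$ of $\R^n$ and as zero on the others.

\begin{proposition}\label{p:nonlinear}
For bounded Borel functions $g_1,\dots,g_{n-1}$ on $\Pi$, the propagator $Y(T,0)$ of $\sum_jg_j(v(t))\,x'(t)\,\mathsf R_j$ is null.
\end{proposition}

\subsection{Gates}
A \emph{gate} is a map $B\in\mathcal L(\R^d;\mathfrak t(2r,\R))$ whose superdiagonal entries $b_1,\dots,b_{2r-1}$ are non-zero $\vartheta$-a.e. Let $E$ be the matrix with columns $e_1,e_{2r}$. Cramer's rule gives
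\[
E^\top B(v)^{-1}E=h_B(v)\,\mathsf R,\qquad h_B:=\frac{b_2b_4\cdots b_{2r-2}}{b_1b_3\cdots b_{2r-1}}.
\]

\begin{lemma}\label{l:dense}
Every real Borel function on $\Pi$ is a limit in $\vartheta$-measure of functions $h_B$.
\end{lemma}

\begin{proof}
Since $\xi=1$ on $\Pi$, the $h_B$ form the multiplicative group generated by the affine functions that are non-zero a.e. Their a.e.\ non-zero limits form a group $\mathcal G$. It suffices to show that $\mathcal G$ contains all positive functions and all signs.

For linear $\eta$ and $q\ge1$ we have, locally uniformly,
\[
\sum_{k=0}^q(-1)^k\binom qk\log(1+k\e\eta)=-(q-1)!\,\e^q\eta^q+O(\e^{q+1}).
\]
Exponentiate, take integer powers of order $\e^{-q}$, and let $\e\to0$ outside a countable set. This gives $\exp(c\eta^q)\in\mathcal G$ for all real $c$. So $\mathcal G$ contains the exponentials of all polynomials, and hence all positive Borel functions.

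It follows that $1-2\cdot\one_A\in\mathcal G$ for all $A\in\mathcal S$, where $\mathcal S$ is the closure in measure of the finite symmetric differences of half-spaces. We claim that $\mathcal S$ contains every Borel set.

Let $P:\Pi\to\R^2$ be affine, $\vartheta':=P_*\vartheta$, and $A\subset\R^2$ Borel. Choose a compact $A'\subset A$ and a closed disc $\Delta\supset A'$ with $\vartheta'(A\setminus A')<\e$ and $\vartheta'(\Delta^c)<\e$. By (C), $A'$ is covered by lines lying in an open set $U$ with $\vartheta'(U\setminus A')<\e$. By compactness, $A'$ is covered by finitely many open strips whose intersections with $\Delta$ lie in $U$. The symmetric difference $\Sigma$ of a uniformly random subfamily of these strips contains each point of $A'$ with probability $1/2$. So for some choice,
\[
\vartheta'(A\triangle\Sigma)\le\tfrac12\vartheta'(A)+3\e.
\]
Repeating the argument with $A\triangle\Sigma$, and so on, yields $P^{-1}A\in\mathcal S$.

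In particular, the intersection of two half-spaces lies in $\mathcal S$. Intersection distributes over symmetric difference, so $\mathcal S$ is stable under intersection with a half-space. It thus contains the algebra generated by half-spaces, and the claim follows.
\end{proof}

\subsection{Scattering by one gate}
On $L^2(\R;\R^2)\oplus\R^{2r}$ consider the skew-adjoint operator
\begin{equation}\label{D}
D(f,z):=\big(-f',\ \tfrac12E(f(0+)+f(0-))\big),\qquad f(0+)-f(0-)=-E^\top z,
\end{equation}
where $f\in H^1(\R\setminus\{0\})$. Fix $v\in\Pi$ at which no $b_k$ vanishes, let $B(v)$ act on $z$, and put $G(a):=\exp a(D+B(v))$. For $a>0$ we have $G(a)(f,z)=(f_a,z_a)$, where $A:=B(v)-\frac12EE^\top$ and
\[
z_a=e^{aA}z+\int_0^ae^{(a-s)A}Ef(-s)\,\dd s,\qquad f_a(y)=f(y-a)-\one_{\{0<y<a\}}E^\top z_{a-y}.
\]
No eigenvector of $B(v)$ vanishes at the first site, so $e^{aA}$ decays exponentially. The case $a<0$ is symmetric. Define
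\[
\|(f,z)\|_{\theta,p}^2:=\int e^{-2\theta|y-p|}|f(y)|^2\dd y+e^{-2\theta|p|}|z|^2 .
\]
The formulae above and Young's inequality give constants $\theta_0,C_1>0$ such that
\begin{equation}\label{W}
\|G(a)\psi\|_{\theta,p+a}\le C_1\|\psi\|_{\theta,p}\qquad(a,p\in\R,\ 0<\theta\le\theta_0).
\end{equation}
They also define $G(a)$ on bounded data. For each $c\in\R^2$, solving $(D+B(v))\Psi=0$ gives a state $\Psi$ fixed by all $G(a)$. It has $f=c$ on $y<0$ and $f=\mathsf S(v)c$ on $y>0$, where
\begin{equation}\label{S}
\mathsf S(v)=\big(I-\tfrac12h_B\mathsf R\big)^{-1}\big(I+\tfrac12h_B\mathsf R\big)=\exp\big(2\arctan(h_B(v)/2)\,\mathsf R\big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:nonlinear}]
Fix gates $B_1,\dots,B_{n-1}$ and $\ell,\delta>0$, and let $\mathbb T:=\R/2\ell\mathbb Z$. Consider states $(f,z_1,\dots,z_{n-1})$ with $f\in L^2(\mathbb T;\R^n)$. Let $D_\delta$ be $-\dd/\dd y$, with gate $j$ attached to the components $j,j+1$ at the point $j\ell$ as in \eqref{D}, but with $\delta^{-1/2}E$ in place of $E$. We study the orthogonal evolution generated by
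\begin{equation}\label{net}
x'(t)D_\delta+\delta^{-1}\textstyle\bigoplus_jB_j(\gamma'(t)).
\end{equation}
It is defined by the Dyson series around $\exp((x_t-x_s)D_\delta)$. Start from $f\equiv c_0\in\R^n$ and $z_j=0$, and write $f_\delta(t,\cdot)$ for the solution.

\step1 \emph{The mean of $f_\delta(T,\cdot)$ is null.}
Let
\[
\varphi_N(y):=\frac1{2\ell}\sum_{|k|\le N}w_ke^{\ii\pi ky/\ell},\qquad w_k^2:=\binom{2N}{N+k}\Big/\binom{2N}N .
\]
The Kac matrix in $\mathfrak t(2N+1,\R)$ has superdiagonal $\frac\pi{2\ell}\sqrt{k(2N+1-k)}$. Its eigenvalues are $\ii\pi k/\ell$, $|k|\le N$, and the first and last coordinates of its unit eigenvectors are proportional to $w_k$ and $(-1)^kw_k$. It is therefore orthogonally equivalent to $-\dd/\dd y$ on trigonometric polynomials of degree at most $N$. Its end sites become multiples of $\varphi_N$ and $\varphi_N(\cdot-\ell)$.

Replace each point mass $\delta_{j\ell}$ in the definition of $D_\delta$ by $\varphi_N(\cdot-j\ell)$. On trigonometric polynomials and gate variables, \eqref{net} then becomes $M(\gamma')$ for a tridiagonal $M$, with the sites ordered as component $1$, gate $1$, component $2$, and so on.

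As $N\to\infty$, the modified operators converge to $D_\delta$ in the strong resolvent sense. Indeed, eliminating $f$ in Fourier series leaves a finite linear system for the $z_j$, whose matrix involves only the sums $\sum_k(\pm1)^kw_k^2/(1+\pi^2k^2/\ell^2)$. Here $w_k\to1$ boundedly, and the midpoint in \eqref{D} is the symmetric Fourier sum at a jump. So the groups, and hence the Dyson series, converge strongly. This proves the claim.

\step2 \emph{The limit $\delta\to0$.}
For $p\in\mathbb T$, call $t$ a \emph{crossing} if $p+x_t\in\ell\mathbb Z$. By the area formula, for $|\mu|$-a.e.\ $\gamma$ and a.e.\ $p$ there are finitely many crossings, and each is an interior Lebesgue point of $\gamma'$ at which $x'$ and all the $b_k$ are non-zero. Fix such $\gamma$ and $p$.

Let $c_p(t)$ start at $c_0$ and change only at crossings. At a crossing, its components $j,j+1$ are multiplied by $\mathsf S_j(v(t))^{{\rm sgn}\,x'(t)}$ for each $j$ with $p+x_t=j\ell$ in $\mathbb T$. We claim that if $t$ is not a crossing, then for all $\theta>0$
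\begin{equation}\label{blow}
\frac1\delta\int_{\mathbb T}e^{-2\theta\,{\rm dist}(y,p+x_t)/\delta}\,|f_\delta(t,y)-c_p(t)|^2\dd y\longrightarrow0 .
\end{equation}
Since $\|f_\delta\|_{L^2}$ is bounded, \eqref{blow} concerns only an arbitrarily small fixed neighbourhood of $p+x_t$. Between crossings such a neighbourhood is transported rigidly. So it suffices to pass from $t_0-h$ to $t_0+h$, for a crossing $t_0$ and small $h$. By finite speed of propagation, we may treat each gate separately, on the line. We may also assume $\theta\le\theta_0$.

Rescale $y$ by $\delta$ and $z$ by $\delta^{1/2}$. With $t=t_0+\delta s$, $s_\pm:=\pm h/\delta$ and $v=v(t_0)$, put
\[
X_s:=(x_t-x_{t_0})/\delta,\qquad\beta(s):=B\big(\gamma'(t)-x'(t)v\big).
\]
The generator becomes $X_s'(D+B(v))+\beta(s)$. Thus the state $\psi=(f,z)$ satisfies
\begin{equation}\label{duh}
\psi(s)=G(X_s-X_{s_-})\psi(s_-)+\int_{s_-}^sG(X_s-X_r)\big(0,\beta(r)z(r)\big)\dd r .
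\end{equation}
Let $\theta':=\theta/5$. As $t_0$ is a Lebesgue point and $x'(t_0)\ne0$, for small $h$ we have
\begin{equation}\label{leb}
C_1\Big|\int_0^s|\beta|\Big|\le\theta'|X_s|,\qquad\int_{s_-}^{s_+}e^{-\theta'|X_r|}|\beta(r)|\,\dd r\to0\quad(\delta\to0).
\end{equation}

By \eqref{W} and \eqref{blow} at time $t_0-h$, the $z$-part of the first term of \eqref{duh} is at most $Ce^{\theta'|X_s|}$. The $z$-part of the integrand is at most $C_1e^{-\theta_0|X_s-X_r|}|\beta(r)||z(r)|$. Iterating, and using the triangle inequality in the exponents, we obtain
\[
|z(s)|\le Ce^{\theta'|X_s|}+C\int_{s_-}^se^{-\theta_0|X_s-X_r|}\,e^{C_1\int_r^s|\beta|}\,|\beta(r)|\,e^{\theta'|X_r|}\dd r\le Ce^{4\theta'|X_s|}.
\]
The last step uses \eqref{leb} and $e^{-\theta_0|X_s-X_r|}\le e^{3\theta'(|X_s|-|X_r|)}$.

Now let $\Psi$ be the stationary state that agrees with $c_p(t_0-)$ on the half-line containing $X_{s_-}$. It agrees with $c_p(t_0+)$ on the other half-line. By \eqref{W} and \eqref{duh},
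\[
\|\psi(s_+)-\Psi\|_{\theta,X_{s_+}}\le C_1\|\psi(s_-)-\Psi\|_{\theta,X_{s_-}}+C\int_{s_-}^{s_+}e^{-\theta'|X_r|}|\beta(r)|\,\dd r\longrightarrow0.
\]
This proves \eqref{blow}.

At $t=T$, it shows that mollifications of $f_\delta(T,\cdot)$ converge at $p+x_T$ to $c_p(T)$, for a.e.\ $p$. They are bounded in $L^2$, so their means converge. Hence $\frac1{2\ell}\int c_p(T)\,\dd p$ is null.

\step3 \emph{The limit $\ell\to0$.}
By Lemma~\ref{l:dense} and \eqref{S}, the last conclusion persists with $\mathsf S_j=\exp(2\ell g_j\mathsf R)$ for small $\ell$. Write $p=2\ell u$ with $u\in[0,1]$, and define matrix-valued measures on $[0,T]$ by
\[
\mathfrak m_u:=2\ell\sum_j\sum_{t:\,p+x_t=j\ell\text{ in }\mathbb T}{\rm sgn}\,x'(t)\,g_j(v(t))\,\mathsf R_j\,\delta_t,\qquad\mathfrak m:=\sum_jg_j(v)\,\mathsf R_j\,\dd x .
\]
By the area formula, $\mathfrak m_u[0,t]$ consists of shifted Riemann sums of integrable functions of the level, and it converges in $L^1(\dd u)$ to $\mathfrak m[0,t]$. Likewise, $\ell$ times the number of crossings in $[0,t]$ converges to $\int_0^t|\dd x|$.

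So every sequence $\ell\to0$ has a subsequence along which, for a.e.\ $u$, there are $O(1/\ell)$ crossings and $\mathfrak m_u[0,\cdot]\to\mathfrak m[0,\cdot]$ uniformly. Along it,
\[
Y(T,0)^{-1}c_p(T)-c_0=\int_0^TY(t,0)^{-1}(\mathfrak m_u-\mathfrak m)(\dd t)\,c_p(t-)+O(\ell)\longrightarrow0
\]
by integration by parts. The null functions of Step~2 therefore converge boundedly to $Y(T,0)c_0$.
\end{proof}

\section{A two-dimensional development at large scale}\label{s:asym}

From here until Proposition~\ref{p:lattice}, $\mu$ is carried by the \emph{reduced lattice paths} in $\R^m$.

Fix a letter $a$ and pairwise non-parallel vectors $w_k=(w_k^1,w_k^2)\in\R^2$. We require $w_a=(c,0)$ with $c\ne0$, and $|w_k^2|>2|w_k^1|$ for $k\ne a$. Put $(\x,\y):=\sum_k\gamma^kw_k$. For $\lambda,z\in\mathbb C$ let $g_{\lambda,z}(t,s)$ be the propagator of
\[
\frac{\ii\lambda}2\begin{pmatrix}-z\x'&-\y'\\ \y'&z\x'\end{pmatrix},
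\]
and let $(\alpha,\beta)^\top$ be its first column. For real $\lambda,z$ it lies in $SU(1,1)$. Then $|\alpha|^2-|\beta|^2=1$, and powers of $\alpha$ are defined by continuity from $\alpha(s,s)=1$. Taking square roots with non-negative real part, set
\[
\Lambda_z(s,t):=\int_s^t{\rm Re}\sqrt{\y'^2-z^2\x'^2}\,\dd r .
\]

\begin{proposition}\label{p:asym}
There is a sequence $\lambda\to+\infty$ along which, for a.e.\ $z\in(0,2)$, for $|\mu|$-a.e.\ $\gamma$, and for all $s\le t$,
\[
\alpha(t,s)^{-2/\lambda}\longrightarrow\exp\big(\ii zc\,(\gamma^a_t-\gamma^a_s)-\Lambda_z(s,t)\big).
\]
\end{proposition}

\begin{proof}
\step1 \emph{An upper bound.}
Except for finitely many real $z$, the generator belonging to each letter is diagonalisable. Partition $[s,t]$ into finitely many intervals, each having a single letter outside a set of total measure $\e$. On each interval use the norm given by the corresponding eigenbasis. Gr\"onwall's inequality, followed by $\e\to0$, gives
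\begin{equation}\label{upper}
\limsup_{\lambda\to+\infty}\tfrac2\lambda\log\|g_{\lambda,z}(t,s)\|\le\Lambda_z(s,t).
\end{equation}

\step2 \emph{Equality at $z=\ii$.}
Here the generator is $\lambda/2$ times a Hermitian matrix of norm $|(\x',\y')|$, and $\Lambda_\ii$ is the length of $(\x,\y)$. Define
\[
\tau(s,t):=\sup_{{\rm Re}\,\lambda>0}\frac{2\log\|g_{\lambda,\ii}(t,s)\|}{{\rm Re}\,\lambda}.
\]
Letting $\lambda\downarrow0$ for the lower bound, and using Gr\"onwall's inequality for the upper one,
\begin{equation}\label{tau}
|(\x,\y)_t-(\x,\y)_s|\le\tau(s,t)\le\Lambda_\ii(s,t).
\end{equation}
By (B), $\frac2\lambda\log\|g_{\lambda,\ii}(t,s)\|\to\tau(s,t)$ outside a set of finite logarithmic measure.

The number $2\log\|g(t,s)\|$ is the distance between $g(s,0)^{-1}o$ and $g(t,0)^{-1}o$ in the hyperbolic space $SL_2(\mathbb C)/SU(2)$ with base point $o$. Hence $\tau$ is a continuous pseudometric satisfying the four-point condition. The quotient $\mathcal T:=[0,T]/\tau$ is connected, so it is an $\R$-tree \cite{chis}.

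Suppose $\tau(s,t)=0$. By \eqref{tau} and (A), $(\x,\y)$ has trivial signature on $[s,t]$. Its integrals of polynomial one-forms therefore vanish. This means $\sum_kw_k\mathfrak n_k=0$, where $\mathfrak n_k$ is the image of $\dd\gamma^k|_{[s,t]}$ under $(\x,\y)$.

Pairs of times at which $(\x,\y)$ has equal values and non-parallel derivatives are isolated from one another, hence countable. The $\mathfrak n_k$ have no atoms, so they are mutually singular, and they all vanish. In particular $\gamma_s=\gamma_t$.

Thus $\gamma$ itself factors through $\mathcal T$. Since $\gamma$ is reduced, (A) shows that $\tau(s,t)>0$ for $s<t$. So $\mathcal T$ is an arc, $\tau$ is additive, and \eqref{tau} forces $\tau=\Lambda_\ii$.

\step3 \emph{Equality for real $z$.}
Put $u_\lambda(z):=\frac2\lambda\log\|g_{\lambda,z}(T,0)\|$. By Step~2 and Fubini's theorem for $\dd\lambda/\lambda$, there is one sequence $\lambda\to\infty$ along which $u_\lambda(\ii)\to\Lambda_\ii(0,T)$ for $|\mu|$-a.e.\ $\gamma$.

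The $u_\lambda$ are subharmonic and locally uniformly bounded. The function $z\mapsto\Lambda_z(0,T)$ is harmonic for ${\rm Im}\,z>0$ and continuous up to $\R$. Let $\varpi$ be the harmonic measure at $\ii$ of $\{|z|<2,\ {\rm Im}\,z>0\}$. Then
\[
\int\big(u_\lambda(z)-\Lambda_z(0,T)\big)\,\varpi(\dd z)\ge u_\lambda(\ii)-\Lambda_\ii(0,T)\longrightarrow0 .
\]
Together with \eqref{upper}, this gives convergence in $L^1(\varpi)$. Along a subsequence we have convergence $\varpi\otimes|\mu|$-almost everywhere. Submultiplicativity and \eqref{upper} transfer it from $[0,T]$ to every $[s,t]$. Since $|\alpha|\le\|g\|\le2|\alpha|$ for real $z$, the modulus of $\alpha^{-2/\lambda}$ converges as claimed.

\step4 \emph{The argument.}
The angle $\phi:=-2\arg(\alpha+\bar\beta)$ differs from $-2\arg\alpha$ by less than $\pi$, and
\[
\phi'=\lambda(z\x'+\y'\cos\phi).
\]
Let $\phi_\infty$ be a subsequential uniform limit of the uniformly Lipschitz functions $\phi/\lambda$. At a.e.\ time of letter $a$ we have $\phi_\infty'=z\x'$.

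For $k\ne a$, the function $zw_k^1+w_k^2\cos\phi$ has a zero, so its reciprocal is not integrable. We can therefore choose $F$ such that $F'$ is continuous and periodic with mean one, and $|F'(\phi)(zw_k^1+w_k^2\cos\phi)|\le\e$. The functions $F(\phi)/\lambda$ also converge to $\phi_\infty$, so $|\phi_\infty'|\le\e$ at a.e.\ time of letter $k$. Hence $\phi_\infty(t)=zc(\gamma^a_t-\gamma^a_s)$.
\end{proof}

\section{Damping from tridiagonal matrices}\label{s:damp}

A \emph{chain} consists of Jacobi matrices $H_1,\dots,H_m$ and non-negative diagonal matrices $D_1,\dots,D_m$ of the same size. Its generator is $\pm\ii H_k-D_k$ when $\gamma'=\pm e_k$, so its propagator is a contraction. The chain is \emph{null} if $Y(T,0)$ is null. Undamped chains are null by assumption, and the null chains of a given size form a closed set.

\begin{definition}
A chain is \emph{admissible} if it arises as follows. Each bond $(j,j+1)$ has a letter $a_j$, a weight $c_j\in\R$, numbers $l_j,r_j\ge0$, and a vector $\omega^j\in[0,\infty)^m$ with $\omega^j_{a_j}=0$. The bond appears only in $H_{a_j}$, with weight $c_j$. It adds $l_j\omega_k^j$ to entry $j$ of $D_k$, and $r_j\omega^j_k$ to entry $j+1$.
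\end{definition}

In words, a bond conducts in one letter, and may damp its two ends in the other letters.

\begin{proposition}\label{p:damp}
Every admissible chain is null.
\end{proposition}

\subsection{A tridiagonal model of the discrete series}
Let $0<\kappa<\frac12$, let $N$ be even, and put $W:=2N+2\kappa+1$. On the sites $0,\dots,2N+1$ define a Jacobi matrix $H$ by
\[
H_{2j,2j+1}:=\sqrt{(j+\kappa)(N-j+\kappa)},\qquad H_{2j+1,2j+2}:=\sqrt{(j+1)(N-j)}.
\]
Set
\[
Q:={\rm diag}\Big(\frac{2N+1-2k}W\Big),\qquad J:={\rm diag}\big((-1)^k\big),\qquad K:=\tfrac12(HQ+QH).
\]
Then $K$ is also a Jacobi matrix. Let $\mathsf e_0,\mathsf e_1$ be the first and last basis vectors.

\begin{lemma}\label{l:hahn}
\begin{enumerate}
\item $H$ has orthonormal eigenvectors $\varphi_n$ and $J\varphi_n$, $0\le n\le N$, with eigenvalues $\pm(\kappa+n)$. The span of the $\varphi_n$ is invariant under $K$, which acts there as the Jacobi matrix with entries
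\[
K_{n,n+1}=\tfrac12\sqrt{(n+1)(n+2\kappa)}\,\sqrt{1-(2n+2\kappa+1)^2/W^2}.
\]
\item For $p\in\{0,1\}$ let $u_p:=(\varphi_0+(-1)^pJ\varphi_0)/\sqrt2$. Then $\mathsf e_p=\rho u_p+\mathsf e_p^\perp$, where $\mathsf e_p^\perp$ is orthogonal to $u_0,u_1$ and $\rho^2=\prod_{j=1}^N\frac{j+\kappa}{j+2\kappa}$.
\item Let $h_p:=H^{-1}\mathsf e_p^\perp$. As $\kappa\to0$ and $N\to\infty$, both $\|h_p\|$ and $\|Kh_p-(-1)^p\mathsf e_p^\perp\|$ tend to $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $(\kappa)_j$ for the rising factorial, and $\pi_j:=(\kappa)_j(\kappa)_{N-j}/(j!(N-j)!)$. Consider the vector
\[
f_{2j}:=(-1)^j\sqrt{\pi_j(N-j+\kappa)},\qquad f_{2j+1}:=(-1)^j\sqrt{\pi_j(j+\kappa)}.
\]
The identity $j(N-j+\kappa)\pi_j=(N-j+1)(j-1+\kappa)\pi_{j-1}$ gives $Hf=\kappa f$. By Vandermonde's identity, $\|f\|^2=(2\kappa)_{N+1}/N!$, while $f_0^2=f_{2N+1}^2=(\kappa)_{N+1}/N!$. This proves (2), with $\varphi_0=f/\|f\|$.

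Entrywise computation gives
\[
JH=-HJ,\qquad[H,[H,Q]]=Q+(2\kappa-1)J,\qquad[Q,[Q,H]]=4H/W^2 .
\]
The spectrum of $H$ is simple, so we may label its eigenbasis by the eigenvalues $\nu$. The second identity shows that $Q$ connects $\nu$ only to $\nu\pm1$ and $-\nu$. For $\nu\in\kappa+\mathbb Z_{\ge0}$ it also gives $Q_{\nu,-\nu}=(2\kappa-1)/(4\nu^2-1)$.

Put $F(\nu):=Q_{\nu,\nu+1}^2$, understood as $0$ if either label is not an eigenvalue. At an eigenvalue $\nu\in\kappa+\mathbb Z_{\ge0}$, the diagonal of the third identity reads
\[
F(\nu)-F(\nu-1)=\frac{2\nu(2\kappa-1)^2}{(4\nu^2-1)^2}-\frac{2\nu}{W^2}.
\]
The function
\[
F_0(\nu):=\frac14\Big(1-\frac{(2\kappa-1)^2}{(2\nu+1)^2}\Big)\Big(1-\frac{(2\nu+1)^2}{W^2}\Big)
\]
solves the same recursion and vanishes at $\kappa-1$. By induction, $F(\kappa+n)=F_0(\kappa+n)+F(\kappa-1)>0$ for $n<N$. So $\pm\kappa,\dots,\pm(\kappa+N)$ are eigenvalues, and they exhaust the spectrum. Hence $F(\kappa-1)=0$. Since $K_{\nu\nu'}=\frac12(\nu+\nu')Q_{\nu\nu'}$, we obtain (1).

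Reversing the sites fixes $H$ and $\varphi_0$ and negates $K$ and $J$. So for (3) we may take $p=0$. We have $K\mathsf e_0=(2N/W)H\mathsf e_0$. By (1), this is a three-term recursion for $\langle\varphi_n,\mathsf e_0\rangle$, with $K_{0,1}$ of order $\sqrt\kappa$. It yields $\langle\varphi_n,\mathsf e_0\rangle=O(\sqrt\kappa)$ for each fixed $n\ge1$. Therefore
\[
\|h_0\|^2=2\sum_{n\ge1}\langle\varphi_n,\mathsf e_0\rangle^2/(\kappa+n)^2\longrightarrow0.
\]
Next, $Kh_0=Q\mathsf e_0^\perp+\frac12[H,Q]h_0$, and $\|[H,Q]\|\le2$. Finally $\|Q\|\le1$, while $\langle\mathsf e_0,Q\mathsf e_0\rangle\to1$ and $\langle u_0,Qu_0\rangle=1/(1+2\kappa)\to1$. Thus $\|Q\mathsf e_0^\perp-\mathsf e_0^\perp\|\to0$.
\end{proof}

Take $(\x,\y)$, the sequence $\lambda$, and a non-exceptional $z$ from Proposition~\ref{p:asym}. Fix $L>0$. Let $\kappa=1/\lambda$, and let $N$ be an even integer nearest to $e^{L\lambda}$, so that $\rho^2\to e^{-L}$. Let $U$ be the unitary propagator of $\ii\lambda(z\x'H+\y'K)$. Write $V:=(u_0,u_1)$ and $V^\perp:=(\mathsf e_0^\perp,\mathsf e_1^\perp)$.

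\begin{lemma}\label{l:block}
\begin{enumerate}
\item For every $f\in L^1[0,T]$, $\ \big\|\int_0^Tf(s)\,U(0,s)V^\perp\,\dd s\big\|\to0$.
\item There is $C_0$, independent of $L$, such that for $|\mu|$-a.e.\ $\gamma$ with $C_0T<L$ and all $s\le t$,
\[
V^\top U(t,s)V\longrightarrow e^{-\Lambda_z(s,t)}\exp\Big(\ii zc\,(\gamma^a_t-\gamma^a_s)\begin{pmatrix}0&1\\1&0\end{pmatrix}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{l:hahn}(3),
\[
\tfrac\ii\lambda\,\partial_sU(0,s)h_p=\big(z\x'+(-1)^p\y'\big)\,U(0,s)\mathsf e_p^\perp+o(1).
\]
Integration proves (1) when $f/(z\x'+(-1)^p\y')$ is a step function. Such $f$ are dense in $L^1$, because $z\x'\pm\y'$ takes finitely many non-zero values.

For (2), identify the $\varphi_n$ with the first basis vectors of $\ell^2(\mathbb Z_{\ge0})$. Extend $H$ as ${\rm diag}(\kappa+n)$ and $K$ by zero. Let $K^\infty$ be the Jacobi matrix with entries $\frac12\sqrt{(n+1)(n+2\kappa)}$. The ratio $\zeta:=\beta/\alpha$ satisfies
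\[
\zeta'=\ii\lambda\big(z\x'\zeta+\tfrac12\y'(1+\zeta^2)\big),\qquad(\alpha^{-2\kappa})'=\ii\lambda\kappa(z\x'+\y'\zeta)\,\alpha^{-2\kappa}.
\]
Substitution shows that $\psi_n:=\alpha^{-2\kappa}\sqrt{(2\kappa)_n/n!}\;\zeta^n$ solves $\psi'=\ii\lambda(z\x'H+\y'K^\infty)\psi$, with $\psi(s)=\varphi_0$.

The $n$-th entry of $K^\infty-K$ is $O((n+1)^3/N^2)$. Also $|\psi_n|\le|\zeta|^n$, $1-|\zeta|^2=|\alpha|^{-2}$, and $|\alpha|\le e^{C\lambda T}$. Duhamel's formula gives
\[
\|U(t,s)\varphi_0-\psi(t)\|\le C\lambda TN^{-2}\sup|\alpha|^7,
\]
which tends to $0$ if $C_0T<L$. Thus $\langle\varphi_0,U\varphi_0\rangle=\alpha^{-2/\lambda}+o(1)$. Moreover $JUJ=\overline U$, and $U$ does not connect $\varphi_0$ with $J\varphi_0$. Proposition~\ref{p:asym} now gives (2).
\end{proof}

\subsection{Assembling the chain}

\begin{proof}[Proof of Proposition~\ref{p:damp}]
A \emph{lossy pair} consists of two adjacent sites whose bond is present in a single letter $a$, and which are both damped by the same vector $\omega$, with $\omega_a=0$.

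\step1 \emph{A chain whose only damped sites form disjoint lossy pairs is null.}
We argue by induction on the number of pairs. Select one pair. By closedness, we may assume that its propagator is the limit in Lemma~\ref{l:block}(2). Indeed, its parameters are approximated by taking $w_k^1$ small for $k\ne a$, and $z$ close to $1$.

Replace this pair by the undamped block $\ii\lambda(z\x'H+\y'K)$. Attach the end sites of the block by the old outer bonds, multiplied by $1/\rho$. The new chain is null by the induction hypothesis.

Let $\chi$ be the component of a solution in the block, with $\chi(0)=V\chi_0$, and let $\psi$ be the rest. There are bounded matrices $A_0(t)$ and $C(t)$, independent of $\lambda$, such that
\begin{align*}
\chi(t)&=U(t,0)V\chi_0+\int_0^tU(t,s)\,(V+\rho^{-1}V^\perp)\,C(s)\psi(s)\,\dd s,\\
\psi(t)&=\psi(0)+\int_0^t\big(A_0\psi+C^\top(V+\rho^{-1}V^\perp)^\top\chi\big)(s)\,\dd s .
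\end{align*}
Fix a path for which Lemma~\ref{l:block}(2) holds. The functions $\psi$ are uniformly bounded and uniformly Lipschitz, so we may pass to a uniformly convergent subsequence. By Lemma~\ref{l:block}(1), the $V^\perp$ term in the first equation tends to zero in norm. Insert what remains into the second equation. Its $V^\perp$ term also tends to zero, by Fubini's theorem and the adjoint of Lemma~\ref{l:block}(1).

By Lemma~\ref{l:block}(2), $(\psi,V^\top\chi)$ then converges to a solution of the original chain. That solution is unique, so the whole sequence converges. Consequently, the propagator of the original chain satisfies
\[
\Big\|\int Y(T,0)\,\dd\mu\Big\|\le2\,|\mu|\{C_0T\ge L\}.
\]
Now let $L\to\infty$.

\step2 \emph{Merging sites.}
Take an admissible chain. By closedness and by rescaling the $\omega^j$, we may assume $0<l_j,r_j<\frac12$. Give the values missing at the two ends of the chain any value in this range.

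Replace site $j$ by five sites, joined in every letter by $\lambda F_j$. Here $F_j$ is a Jacobi matrix whose kernel is spanned by the unit vector
\[
\big(\sqrt{r_{j-1}},\ 0,\ -\sqrt{1-r_{j-1}-l_j},\ 0,\ \sqrt{l_j}\big).
\]
Make the last site of group $j$ and the first site of group $j+1$ a lossy pair, with letter $a_j$, weight $c_j/\sqrt{l_jr_j}$ and damping $\omega^j$. This chain is null by Step~1.

Its generator is $\ii\lambda s(t)F+A(t)$, where $F=\bigoplus_jF_j$, $s(t)=\pm1$, and $A$ does not depend on $\lambda$. Let $P$ be the orthogonal projection onto $\ker F$, and let $\psi$ be a solution starting in $\ker F$. Dividing the equation by $\lambda$ shows that $sF\psi\to0$ weakly in $L^2[0,T]$ as $\lambda\to\infty$. Hence $(I-P)\psi\to0$ weakly. Since $(P\psi)'=PA\psi$, the function $P\psi$ converges uniformly to the solution for $PAP$. This is the generator of the given chain.
\end{proof}

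\section{Determination of measures on the reduced path group}\label{s:det}

\subsection{Determination of measures on lattice paths}
Let $o^a(s,t):=t-s-\sigma^a(s,t)$ be the time spent in letters other than $a$. For a time $u$ of letter $a$, put
\[
\varrho(u):=\sup\{r\in[0,T-u]:\ o^a(u,u+r)=0\}.
\]
A reduced path in a line is monotone. So $\gamma$ is a straight segment on $[u,u+\varrho(u)]$.

\begin{lemma}\label{l:marks}
Let $a_1,\dots,a_n$ be letters with $a_j\ne a_{j+1}$. Let $s_j=\pm1$, $r_j\ge0$, and $\omega_0,\dots,\omega_n\in(0,\infty)^m$. With $t_0=0$ and $t_{n+1}=T$, the following function is null:
\[
\int_{0<t_1<\dots<t_n<T}\prod_{j=1}^n\one\{\gamma'(t_j)=s_je_{a_j},\ \varrho(t_j)\ge r_j\}\prod_{j=0}^ne^{-\omega_j\cdot\sigma(t_j,t_{j+1})}\,\dd t_1\cdots\dd t_n .
\]
\end{lemma}

\begin{proof}
\step1 Form a chain $P_0,\mathcal B_1,P_1,\dots,\mathcal B_n,P_n$, where each $P_j$ is one site and each block $\mathcal B_j$ has two or three sites.
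\begin{itemize}
\item All bonds between $P_{j-1}$ and $P_j$ have letter $a_j$. Their weights are $\eta_j$ on entering $\mathcal B_j$, $\theta_j$ inside it, and $\e_j$ on leaving it.
\item The sites of $\mathcal B_j$ are damped at rate $\lambda_j\ge1$ in every letter except $a_j$.
\item The site $P_j$ is damped by $\omega_j$.
\end{itemize}
Append a bond of weight zero at each end, so that every $P_j$ lies between bonds of different letters. The chain is then admissible, and hence null.

Call $P_0$ cell $0$, and $\mathcal B_j\cup\{P_j\}$ cell $j$. Let $k_j(t,u)$ be the entry, from first site to last, of the propagator of cell $j$ in isolation. For $j<n$, all sites of cell $j$ are damped in the letter $a_{j+1}$. So, for constants $c,C>0$ independent of the path,
\begin{equation}\label{dom}
|k_j(t,u)|\le Ce^{-c\,\sigma^{a_{j+1}}(u,t)}\quad(j<n),\qquad|k_n|\le C.
\end{equation}

Let $b$ be the first site of $\mathcal B_1$. Duhamel's formula gives
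\[
Y(T,0)_{P_nP_0}=\ii\eta_1\int_0^TY(T,t)_{P_nb}\;k_0(t,0)\,\dd\gamma^{a_1}_t .
\]
By \eqref{dom}, the integral is bounded uniformly in $\gamma$ and $\eta_1$. We may thus divide by $\eta_1$ and let $\eta_1\to0$. Doing the same with $\eta_2,\dots,\eta_n$ in turn shows that
\begin{equation}\label{multi}
\int_{0<t_1<\dots<t_n<T}\prod_{j=0}^nk_j(t_{j+1},t_j)\,\dd\gamma^{a_1}_{t_1}\cdots\dd\gamma^{a_n}_{t_n}\quad\text{is null.}
\end{equation}
This remains true when any $k_j$ is replaced by a linear combination of such kernels, or by an a.e.\ limit along which \eqref{dom} holds uniformly. We already have $k_0(t,0)=e^{-\omega_0\cdot\sigma(0,t)}$.

\step2 Fix $j\ge1$ and drop the index. Duhamel's formula at the last bond of the cell gives
\[
|k(t,u)|\le|\e|\int_u^te^{-c\,o^a(u,t')}e^{-c(t-t')}\dd t'\le C|\e|\,e^{-c\,o^a(u,t)/2}.
\]
So we may divide by $\ii\e$ and let $\e\to0$. The new kernel is
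\[
\int_u^tf(\gamma^a_{t'}-\gamma^a_u)\,\Theta(t')\,\dd\gamma^a_{t'},\qquad\Theta(t'):=e^{-\lambda o^a(u,t')-\omega\cdot\sigma(t',t)} .
\]
Here $f(y)=\ii\sin\theta y$ for a block of two sites, and $f(y)=\frac12(\cos\sqrt2\theta y-1)$ for a block of three. Let $G$ be the primitive of $f$ with $G(0)=0$. Integration by parts rewrites the kernel as
\[
k_G(t,u):=G(\gamma^a_t-\gamma^a_u)\,\Theta(t)-\int_u^tG(\gamma^a_{t'}-\gamma^a_u)\,\dd\Theta(t').
\]
Put $c:=\frac12\min(1,\min_k\omega_k)$. Half of the exponent of $\Theta$ gives the factor $e^{-c\,o^a(u,t)}$, and the other half integrates its logarithmic derivative. Thus
\[
|k_G(t,u)|\le5\,\|G\|_\infty\,e^{-c\,o^a(u,t)}\qquad\text{uniformly in }\lambda\ge1 .
\]

The span of the available primitives contains $1-\cos\theta y$ and $\sin\theta y-(\theta/\theta')\sin\theta'y$. Let $\theta'\to\infty$, and then take bounded pointwise limits of linear combinations. It follows that \eqref{multi} holds with $k_G$ for every bounded Borel $G$ with $G(0)=0$.

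\step3 Take $G(y)=\one\{sy>r\}$ and let $\lambda\to\infty$. Put $u^*:=u+\varrho(u)$. Outside a negligible set in \eqref{multi}, $\gamma$ is differentiable at $u$ with letter $a$, we have $t\ge u^*$, and $\varrho(u)\ne r$ unless $r=0$.

On $[u,u^*]$ the function $\Theta$ does not depend on $\lambda$. The remaining part of the measure $\Theta(t)\delta_t-\dd\Theta$ has total mass $\Theta(u^*)$ and bounded variation. It concentrates at $u^*$ from the right, or sits at $u^*$ if $t=u^*$. Therefore
\[
k_G(t,u)\longrightarrow\one\{\gamma'(u)=se_a,\ \varrho(u)\ge r\}\;e^{\omega_ar}\,e^{-\omega\cdot\sigma(u,t)} .
\]
On the indicated set, $\dd\gamma^a_u=s\,\dd u$. Carrying this out for each $j$ proves the lemma.
\end{proof}

\begin{proposition}\label{p:lattice}
Let $\mu$ be a finite signed measure on reduced lattice paths for which all tridiagonal developments are null. Then $\mu=0$.
\end{proposition}

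\begin{proof}
For $\mathbf v=(v_1,\dots,v_n)$ with $v_j\in\{\pm e_1,\dots,\pm e_m\}$, consider the finite measure
\[
e^{-T}\,\one\{0<t_1<\dots<t_n<T\}\prod_j\one\{\gamma'(t_j)=v_j\}\,\dd t_1\cdots\dd t_n\,\mu(\dd\gamma).
\]
Let $\mu_{\mathbf v}$ be its image under the \emph{data}
\[
\big(\sigma(0,t_1),\dots,\sigma(0,t_n),\sigma(0,T),\varrho(t_1),\dots,\varrho(t_n)\big).
\]
The data determine $t_1,\dots,t_n$ and $T$. We show that $\mu_{\mathbf v}=0$, by induction on the number of indices $j$ for which $v_j$ and $v_{j+1}$ have the same letter. If there are none, this follows from Lemma~\ref{l:marks} and the uniqueness of Laplace transforms.

Otherwise, let $v_j$ and $v_{j+1}$ both have letter $a$. Integrate a bounded Borel function of the data, supported in $\{T\le L\}$, and split the integral into two cases.

\smallskip\noindent\underline{\emph{Case 1}: $o^a(t_j,t_{j+1})=0$.}
The path is straight between these times, so there is no contribution unless $v_j=v_{j+1}$. We have $t_{j+1}=t_j+r$, with $r$ ranging over $\big(0,\min(\varrho(t_j),t_{j+2}-t_j)\big)$. The data at $t_{j+1}$ are $\sigma(0,t_j)+re_a$ and $\varrho(t_j)-r$. Integrating out $r$ leaves a bounded function of the data for the word with $v_{j+1}$ deleted. Its integral vanishes by induction.

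\smallskip\noindent\underline{\emph{Case 2}: $o^a(t_j,t_{j+1})>0$.}
Split further according to the first $k\ne a$ with $\sigma^k(t_j,t_{j+1})>0$. By dominated convergence we may restrict to $\sigma^k(t_j,t_{j+1})\ge\e$. Insert the factor
\[
1=\frac1{\sigma^k(t_j,t_{j+1})}\sum_\pm\int_{t_j}^{t_{j+1}}\one\{\gamma'(t)=\pm e_k\}\,\dd t .
\]
We obtain integrals for the words with $\pm e_k$ placed between $v_j$ and $v_{j+1}$. These also vanish by induction.

\smallskip
Thus $\mu_{\mathbf v}=0$ for all $\mathbf v$. Summing over the signs shows that every signature coordinate, including the constant one, has integral zero against $\mu|_{\{T\le L\}}$. These signatures lie in a compact set for the product topology, and the coordinates span an algebra by the shuffle identity. By the Stone--Weierstrass theorem and the injectivity of $S$ on reduced paths, $\mu|_{\{T\le L\}}=0$. Finally, $L$ is arbitrary.
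\end{proof}

\subsection{Determination of measures on general paths}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $\mu=\mathbb P-\mathbb Q$, and let $x$, $v$ and $\Pi$ be as in \S\ref{s:nonlinear}. Let $\mathsf p:\Pi\to\R^d$ take the values $v_1,\dots,v_m$ on a Borel partition $\Pi_1,\dots,\Pi_m$, where $m\ge2$ and empty cells are allowed. Define a path $\Gamma$ in $\R^m$ by
\[
\Gamma^k_t:=\int_0^t\one_{\Pi_k}(v)\,\dd x .
\]
After reparametrisation $\Gamma$ is a lattice path, and so is its reduction. By Proposition~\ref{p:nonlinear}, all tridiagonal developments of $\Gamma$ are null. By Proposition~\ref{p:lattice}, $S(\Gamma)$ has the same law under $\mathbb P$ and $\mathbb Q$.

The linear map $e_k\mapsto v_k$ sends $\Gamma$ to $\int\mathsf p(v)\,\dd x$. So the signature of this path also has the same law under $\mathbb P$ and $\mathbb Q$. Let $\mathsf p$ tend pointwise to the identity, with $|\mathsf p(v)|\le|v|+1$. Then $\int\mathsf p(v)\,\dd x\to\gamma$ in $1$-variation for $|\mu|$-a.e.\ $\gamma$, and the signatures converge. Hence $\int F(S(\gamma))\,\dd\mu=0$ for every bounded continuous $F$.
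\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:metric}]
The PCF is continuous in $M$, so the first assertion follows from Theorem~\ref{main}. For the second, suppose that $f$ in the dual space $L^{q'}$ annihilates all the entries. The signed measure with density $f$ has total mass zero, as $M=0$ shows. It is therefore a multiple of the difference of two laws with the same restricted PCF, and so $f=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:graph}]
Large connected graphs of bounded degree contain long paths. So if the components have unbounded size, every tridiagonal development occurs as a block, and Theorem~\ref{main} applies.

Suppose instead that all components have at most $k$ vertices. Take $2k$ pairwise non-parallel segments, with developments $U_1,\dots,U_{2k}$. These are block diagonal, with blocks of size at most $k$. The Amitsur--Levitzki theorem \cite{al} gives
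\[
\sum_\pi{\rm sgn}(\pi)\,U_{\pi(1)}\cdots U_{\pi(2k)}=0,
\]
where $\pi$ runs over all permutations. The $(2k)!$ concatenations of the segments are distinct reduced paths. The uniform laws on the even and on the odd orderings are thus different, and they have the same restricted PCF.
\end{proof}

\end{document}
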